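# The high-dimensional limit of the greedy method for robust linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy method for robust regression fits least squares, deletes the observation with the largest residual, and repeats. We study it for an $M\times N$ Gaussian design with $N/M\to\gamma\in(0,1)$ and i.i.d. subgaussian noise that vanishes with a probability strictly between 0 and 1. We prove that the empirical law of the residual paths converges to that of a process with memory, Gaussian given the noise and killed at a free boundary. The equations of this process have exactly one maximal solution, and its lifetime $T$ is the limit of the number of iterations divided by $M$. If $T<1-\gamma$, the method recovers the unknown vector exactly with high probability. If $T=1-\gamma$ and the surviving outliers keep a positive limiting mass, it fails with high probability.

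**Keywords:** greedy method; robust linear regression; sparse noise; free boundary problem

## 1. Introduction

Consider the linear observations
$$b_i=\langle a_i,x^*\rangle+e_i,\qquad i=1,\dots,M, \tag{1}$$
where $x^*\in\mathbb R^N$ is unknown and the noise is sparse. The standard estimator is least absolute deviations (LAD). For Gaussian designs its limits are known precisely, both for errors independent of the design [4, 5] and for adversarial errors [6].

An older remedy is to delete the observation with the largest least squares residual and refit [3]. Papageorgiou, Bouboulis and Theodoridis [2] and Sun, Cheng and Jiang [1] analyzed this method as a form of Orthogonal Matching Pursuit (OMP). In the experiments of [1] it tolerates a third of the observations being corrupted at $N/M=1/3$, and it outperforms LAD.

The theory does not predict such experiments. For a Gaussian matrix, the recovery condition of [1] can hold only for $O(M/N)$ outliers. The analyses of OMP in [7, 8, 10] concern runs with no wrong selection. Zhang's theorem [9] allows wrong selections and yields a small constant fraction of outliers. State evolution [11] treats a bounded number of iterations, whereas the greedy method makes order $M$ discontinuous choices, each depending on all the earlier ones.

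In this paper we determine the limit of the method itself, with no smoothing, batching or randomization. The design is Gaussian with $N/M\to\gamma$, and the noise is i.i.d. and subgaussian with an atom at zero. The limit is described by three equations (Definition 2.1), which have a unique solution (Theorem 3.7). This solution gives the residual paths, the number of iterations and, outside one borderline case, the success or failure of the method (Theorem 3.9). We know of no earlier limit theorem for this algorithm.

The proof has two parts.

- *The limit is Gaussian.* Rotating three surviving rows changes none of the fits. We combine this move, borrowed from Kac's collision model [12], with Maxwell's characterization of the Gaussian law.
- *The limit is unique.* Finding a boundary with a prescribed killing rate is an inverse first-passage problem, which is understood for diffusions [13]. Our process depends on its whole past, and its law depends on the boundary. We use Loynes's barrier argument [14] and a duality estimate that needs no continuity of the boundary. A logarithmic loss is absorbed as in Osgood's criterion.

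Section 2 describes the algorithm and the limit equations. Section 3 contains the analysis, and Section 4 concludes.

### Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $E[X;B]=E[X1_B]$. The matrix $A$ has rows $a_i$, and $A_S$ consists of the rows in $S$. The relation $\lesssim$ hides a constant. When taking limits of distributions, we treat the noise value $0$ as an isolated point.

Besides the Cameron–Martin formula, we use three known facts.

- **(F1)** Let $r$ be a continuous Gaussian process with positive variance on a compact interval, and let $\tau$ be lower semicontinuous. The event that $|r|\le\tau$ everywhere, with equality somewhere, has probability zero. This is Ylvisaker's theorem [15].
- **(F2)** Two Gaussian measures that are proportional on a set of positive measure are equal. Indeed, they are equivalent and their log-density is a polynomial [16].
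- **(F3)** For each $c>0$ there is $C$ with the following property. If every $Cs$ columns of a dictionary have Gram eigenvalues in $[c,1]$, then OMP reduces any combination of $s$ columns to zero residual within $Cs$ steps [9].

## 2. The greedy methodology

**Algorithm 1.** Put $S_0=\{1,\dots,M\}$. For $k=0,1,2,\dots$:

1. Let $x^k$ be the least squares fit on $S_k$. Put $r^k=b-Ax^k$ and $R_k=\sum_{i\in S_k}(r_i^k)^2$.
2. If $R_k=0$, stop, and set $K=k$.
3. Otherwise put $\tau_k=\max_{i\in S_k}|r^k_i|$, and delete a row attaining this maximum to obtain $S_{k+1}$.

This is the method of [1, 2], started from the least squares fit.

**Standing assumptions.** The entries of $A$ are independent standard Gaussians, and $N/M\to\gamma\in(0,1)$. The $e_i$ are i.i.d. and independent of $A$, with a fixed subgaussian law $\pi$ such that $0<\pi(\{0\})<1$.

By equivariance we take $x^*=0$. Changing the sign of a row $(a_i,e_i)$ does not affect the algorithm, so we take $\pi$ symmetric. Step $k$ is placed at time $k/M$, and paths are interpolated linearly.

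**Definition 2.1.** Let $e\sim\pi$ and $0<T\le1-\gamma$. A *solution* on $[0,T)$ consists of a process
$$r(t)=\kappa(t)e+\xi(t)$$
and a lower semicontinuous function $\tau$ with values in $[0,\infty]$. Here $\kappa$ is a continuous function, and $\xi$ is a continuous centered Gaussian process independent of $e$. With
$$\zeta=\inf\{t:|r(t)|\ge\tau(t)\},\qquad R(t)=E[r(t)^2;\zeta>t],$$
we require, for $0\le s\le t<T$,
$$P(\zeta\le t)=t, \tag{2}$$
$$E[(e-r(s))\,r(t);\zeta>t]=0, \tag{3}$$
$$R(t)=(1-\gamma)Ee^2-\int_0^t\frac{1-u}{1-\gamma-u}\,\tau(u)^2\,du>0. \tag{4}$$

These equations express the deletion rate, the normal equations, and the drop in the residual sum of squares. At $t=0$ they give
$$\kappa(0)=1-\gamma,\qquad \operatorname{Var}\xi(0)=\gamma(1-\gamma)Ee^2. \tag{5}$$
The empirical law of $(e_i,r_i^0)$ converges, with second moments, to the law given by (5). Indeed, $R_0/|e|^2\to1-\gamma$, and the part of $r^0$ orthogonal to the noise vector has a uniform direction.

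Almost surely $|r(\zeta)|=\tau(\zeta)$ on $\{\zeta<T\}$. This holds because $\zeta$ has no atoms there, and the left lower limit of a function exceeds its value at only countably many points.

We also need the *protected run*, in which row 1 is never deleted and the maximum is taken over the other rows. Algorithm 1 itself is called the *ordinary run*. Let $\operatorname{osc}_w$ denote the largest change of a path over a time interval of length at most $w$.

**Lemma 2.2.** *Fix $T'<1-\gamma$. For both runs, up to time $T'$, the following hold with probability tending to one, all limits being in probability.*

*(i) Whenever $|S|\ge(1-T')M$, the eigenvalues of $A_S^\top A_S$ lie in $[cM,CM]$, and the residual sum of squares on $S$ lies in $[c|e_S|^2,(1-c)|e_S|^2]$.*

*(ii) We have $R_k-R_{k+1}=\tau_k^2/(1-h_k)$, where $1-h_k\ge c$ and $M^{-1}\sum_k|h_k-N/(M-k)|\to0$.*

*(iii) The $\tau_k^2$ are uniformly integrable over $k$, so $R_k/M$ is asymptotically equicontinuous. The $(r^k_i)^2$, $i\in S_k\setminus\{1\}$, are uniformly integrable over $i$, uniformly in $k$.*

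*(iv) As $M\to\infty$ and then $w\to0$, we have $\max_m M^{-1}\sum_{i\in S_m}\operatorname{osc}_w(r_i|_{[0,m/M]})^2\to0$.*

*Proof.* (i) Work on the event that $A$ has spectral norm at most $C\sqrt M$. For fixed $S$, a net argument bounds the probability of $\sigma_{\min}(A_S)\le c\sqrt M$ by $(C/c)^N(Cc)^{|S|}$. If $e_S\ne0$, the ratio of the residual sum of squares to $|e_S|^2$ has the beta law with parameters $(|S|-N)/2$ and $N/2$. For small $c$, both bounds survive a union over $2^M$ sets.

Let $P$ be the residual projector of $S_k$, and let $I=S_k\setminus S_{k'}$ with $k\le k'$. Then $P_{II}^{-1}=\mathrm{Id}+A_I(A_{S_{k'}}^\top A_{S_{k'}})^{-1}A_I^\top\preceq C$. Hence
$$|A_{S_{k'}}(x^k-x^{k'})|^2\le R_k-R_{k'}=(r_I^k)^\top P_{II}^{-1}r^k_I\le C|r^k_I|^2\le C(k'-k)\tau_k^2. \tag{6}$$

(ii) The identity is (6) with $k'=k+1$, where $h_k$ is the leverage of the deleted row. The trace $\operatorname{tr}((A_S^\top A_S)^{-1}A_J^\top A_J)$ has mean $|J|N/|S|$ if $J\subset S$, and mean $|J|N/(|S|-N-1)$ if $J\cap S=\emptyset$. On the event (i) it is an $O(1)$-Lipschitz function of $A$. Gaussian concentration therefore makes its deviations $o(M)$, simultaneously for all $S$ and $J$.

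Consider a short block of steps leading from $S$ to $S'$, and any set $J$ of rows deleted in it. The trace for $S$ bounds $\sum_Jh_k$ from below. The trace for $S'$ bounds $\sum_Jh_k/(1-h_k)$ from above. Taking for $J$ the steps where $h_k$ is too small, or too large, proves (ii).

(iii) We have $\sum\tau_k^2\le R_0\lesssim M$. By (6), a run of $m$ steps with $\tau_k>L$ that follows a step with $\tau_k\le L$ contributes at most $2CmL^2$ to this sum. An initial run has length $O(M/L^2)$, and it contributes little by (6) and the uniform integrability of $(r^0_i)^2$. Among $L=2^j$, $J\le j\le2J$, some value satisfies $L^2\#\{k:\tau_k>L\}\lesssim M/J$. This proves the first claim.

For the last claim, compare $r^k$ with $r^{k_0}$ using (6). Here $k_0\in[k-wM,k]$ is chosen so that $k_0=0$ or $\tau_{k_0}\lesssim w^{-1/2}$.

(iv) Fix $n$ nested sets containing $S$, and let $\Delta$ range over the differences of their fits. These fits depend on $A_S$ only through $A_S^\top A_S$ and $A_S^\top e_S$. Given these quantities and the other rows, the part of $A_S$ orthogonal to $e_S$ is multiplied by a Haar rotation $O$ of $e_S^\perp$.

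The conditional mean of a square Gaussian matrix, given its polar factor $O$, is a multiple of $O$ of order $\sqrt M$. As in [17], Jensen's inequality then gives, for unit vectors $z_\Delta\perp e_S$,
$$E\exp\Big(cM\sum_{i\in S}\max_\Delta(Oz_\Delta)_i^2\Big)\le(2n^2)^M.$$
There are at most $(n+1)^M$ choices of the sets. Adding the component along $e_S$, we obtain, simultaneously for all $n$ and all choices,
$$\sum_{i\in S}\max_\Delta\frac{\langle a_i,\Delta\rangle^2}{|A_S\Delta|^2}\lesssim\log(n+1).$$
At level $p$, approximate $k$ by the first index with the same value of $\lfloor2^pR_k/M\rfloor$. There are $O(2^p)$ such indices. By (6), the largest link at level $p$ has mean square $O(p2^{-p})$ over the rows. Chaining and (iii) finish the proof. $\square$

## 3. Performance analysis

We first prove uniqueness and then convergence. In Sections 3.1–3.3, constants may depend on $\gamma$, on $\pi$, and on positive lower bounds for $R(t)$ and $1-\gamma-t$.

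### 3.1. A Brownian form of the equations

Let $W$ be the span of $e$ and a Gaussian Hilbert space that contains $\xi$ and is independent of $e$. Let $\Pi$ be the orthogonal projection onto $W$. Every $f\in W$ is subgaussian with constant $C\|f\|$. For a solution, put
$$Y_t=\frac{r(t)}{R(t)},\qquad Q_tf=\Pi(f1_{\zeta>t}),\qquad \rho(t)=\frac{1-\gamma-t}{\gamma(1-t)}.$$

**Lemma 3.1.** *We have $c\preceq Q_t\preceq1$. There are a Brownian motion $B$ in $W$, independent of $(e,Y_0)$, and a continuous increasing clock $v(t)$ such that*
$$Q_tY_t=Y_0+B_{v(t)},\qquad E[Y_\zeta^2;\zeta\in dt]=\rho(t)\,dv(t). \tag{7}$$
*Moreover $dt\lesssim dv$ and $\|Y_t-Y_s\|^2\lesssim v(t)-v(s)$.*

*Proof.* Since $P(\zeta>t)\ge\gamma$, anti-concentration bounds the Gaussian part of $f$ by $C\|f1_{\zeta>t}\|$. By (3), $E[e^2;\zeta>t]\ge R(t)$, which then bounds the coefficient of $e$. Thus $Q_t\succeq c$.

Put $L_t=Q_tY_t$, and let $W_t$ be the closed span of $e$ and the $r(s)$ with $s\le t$. The complement of $W_t$ in $W$ is independent of $W_t$, so $L_t\in W_t$. By (3), $E[L_te]=E[L_tr(s)]=1$ for $s\le t$. Hence $L_t-L_s$ is orthogonal to $W_s$, and therefore Gaussian and independent of $W_s$. This gives $B$, with $v(t)=\|L_t-L_0\|^2$.

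It also gives $Q_s(L_t-L_s)=(1-s)(L_t-L_s)$, so that
$$Y_t-Y_s=\frac{L_t-L_s}{1-s}+Q_s^{-1}\Pi(Y_t1_{s<\zeta\le t}). \tag{8}$$
Take the inner product with $L_t$ and sum over a fine partition. The result is
$$d(1/R)=\frac{dv}{1-t}+\frac{\tau^2}{R^2}\,dt.$$
Comparison with (4) proves (7). Since $\tau^2\ge R$, we get $dt\lesssim dv$. By Hölder's inequality the last term of (8) has norm $O((t-s)^{2/3})$, which proves the last claim. $\square$

### 3.2. Discrete barriers

Fix a small mesh $\eta$ and put $\ell=\log(1/\eta)$. Define $t_j$ by $v(t_j)=j\eta$. Let $g_0$ be the normalized Gaussian part of $Y_0$, and put $g_j=(B_{j\eta}-B_{(j-1)\eta})/\sqrt\eta$. The *duration* $|I|$ of an interval of indices is $\eta$ times its size.

We call an event or an error *negligible* if it is $O(\eta^p)$, where $p$ can be made as large as we wish by enlarging constants.

**Definition 3.2.** A sequence $Y_j\in W$, $0\le j\le C/\eta$, that starts at $Y_0$ is *regular* if
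$$Y_j-Y_{j-1}=\alpha_j\sqrt\eta\,g_j+z_j,$$
where $1\le\alpha_j\le1/\gamma$, $z_j$ is orthogonal to $g_{j+1},g_{j+2},\dots$, and
$$\|z_j\|\lesssim\eta\sqrt\ell,\qquad \sum_{j\in I}(Ez_jf)^2\lesssim\eta|I|^{1/2}\|f\|^2\quad(f\in W). \tag{9}$$

Regular sequences form a convex set. As coordinates on $W$ we use $e$, the $g_j$, and further independent standard Gaussians. The latter are regarded as known at time $0$. For a deterministic sequence $y$, put $\|y\|_*^2=y_0^2+\sum(y_j-y_{j-1})^2/\eta$.

**Lemma 3.3.** *The samples $Y_j=Y_{t_j}$ of a solution are regular. Every regular sequence has the following properties.*

*(i) A shift of the coordinates of length $\Delta$ moves $Y$ by some $y$ with $\|y\|_*\lesssim\Delta$. Conversely, any $y$ is produced by a shift of $(g_j)$ of length $O(\|y\|_*)$.*

*(ii) The variable $H=1+|Y_0|+\max_{i<j}|Y_j-Y_i|/((j-i)\eta)^{1/3}$ is Lipschitz in the coordinates and subgaussian.*

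*(iii) The Gaussian part of $Y_j$ has norm at least $c$. So there is $\beta_*>0$ with $P(|Y_j|\le\beta_*)\le\gamma/4$.*

*Proof.* Let $z_j$ be the last term of (8), and let $J_j=\{t_{j-1}<\zeta\le t_j\}$. Lemma 3.1 and Kolmogorov's criterion give $P(J_j)\lesssim\eta$ and $E[Y_j^2;J_j]\lesssim\eta$. Truncating a unit element of $W$ at $C\sqrt\ell$ gives the first bound in (9).

By Cauchy–Schwarz,
$$(Ez_jf)^2\lesssim\eta\,E[(Q_{t_{j-1}}^{-1}f)^2;J_j].$$
The family $Q_t^{-1}f$ is Hölder continuous in $W$, so its supremum over $t$ has fourth moment $O(\|f\|^4)$. Summing over $j\in I$ gives the second bound.

The map from $(g_j)$ to $Y_0$ and the increments divided by $\sqrt\eta$ is bounded and lower triangular. By (9), its diagonal blocks of small fixed duration have bounded inverses. Block substitution then proves (i). Parts (ii) and (iii) follow from (i), using the constant sequence $y=1$ for (iii). $\square$

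Given barriers $\beta_j\ge\beta_*$, let $Z=\min\{j:|Y_j|>\beta_j\}$. Define the *contact measure* at step $s$ by
$$\mathcal C_s[X]=\sum_{\sigma=\pm1}E[X\,1_{Z\ge s}\,\delta(Y_s-\sigma\beta_s)].$$
Under it, $\sigma$ is the sign of $Y_s$. We write $Z'=\min\{j>s:|Y_j|>\beta_j\}$, and $\sigma'$ is the sign of $Y_{Z'}$.

Suppose that $Y$ moves with velocity $D$ and $\beta$ with velocity $\dot\beta$. Differentiating the indicators gives, for smooth functionals $F_j$,
$$\frac d{d\lambda}EF_Z=E\dot F_Z+\sum_s\mathcal C_s[(\sigma D_s-\dot\beta_s)(F_s-F_{Z'})]. \tag{10}$$

The event $|f|>C\sqrt\ell\,\|f\|$ is negligible under $P$ and under $\mathcal C_s$. For the latter, use Lemma 3.3(iii) and condition on $(e,Y_s)$.

Below, $\Xi$ denotes a fixed power of $H+|e|+|f_1|+|f_2|$, where $f_1,f_2\in W$ have bounded norm.

**Lemma 3.4.** *Let $w\ge\eta$. Let $I$ be an interval of duration at most $w$ that ends at $t$, and let $I^+$ be the interval of duration $2w$ that ends at $t$. Then*
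$$\sum_{s\in I}\mathcal C_s[\Xi;Z'>t]\lesssim w^{-1/2}P(Z\in I^+)^{0.99}, \tag{11}$$
$$\sum_s\mathcal C_s[\Xi;\sigma'\ne\sigma,\ (Z'-s)\eta\le w]\lesssim w^2. \tag{12}$$

*Proof.* Shift $Y$ along a ramp that vanishes before $I^+$ and equals $1$ on $I$. Its norm $\|\cdot\|_*$ is $O(w^{-1/2})$. Consider the event
$$\mathcal A=\{Z\ge\min I^+,\ Y_s>\beta_s\text{ for some }s\in I^+\}\subset\{Z\in I^+\}.$$
The boundary terms in the derivative of $E[\Xi;\mathcal A]$ are nonnegative, and they dominate the part of (11) with $\sigma=1$. By Cameron–Martin and Hölder, this derivative and the term from differentiating $\Xi$ are both $O(w^{-1/2}P(\mathcal A)^{0.99})$. The case $\sigma=-1$ is symmetric.

A crossing with duration in $[u,2u)$ forces $H\gtrsim u^{-1/3}$. It also outlasts the interval containing $s$ in a partition of mesh $u$. Apply (11) to these $O(1/u)$ intervals, with weight $\Xi H^{12}$. The total is $O(u^{-3/2}u^4)$. Summing over dyadic $u\le w$ gives (12). $\square$

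**Lemma 3.5.** *Sample a solution, and choose the barriers so that $P(Z=j)=p_j:=t_{j+1}-t_j$. Put $\varepsilon_j=E[Y_j^2;Z=j]$. Then $\beta_j\ge\beta_*$ and $\varepsilon_j\ge\eta^2$. Moreover, for some $c_0>0$ and all small $\eta$,*
$$\max_nP(\{Z\ge n\}\triangle\{\zeta\ge t_n\})+\sum_j|\varepsilon_j-\rho(t_j)\eta|\le\eta^{c_0}.$$

*Proof.* Lemma 3.3(iii) gives $\beta_j\ge\beta_*$. By (7), $\eta\ell^{-3}\le p_j\lesssim\eta$, so $\varepsilon_j\ge\eta^2$.

*Shifted barriers.* Let $Z^x$ use the barriers $\beta_j+x$. For $|\varphi|\le1$, formula (10) gives
$$\frac d{dx}E\varphi(Z^x)=\sum_s\mathcal C_s[\varphi(Z')-\varphi(s)].$$
Next shift $Y$ by a constant, and apply (10) to $\operatorname{sign}(Y_Z)\varphi(Z)$. This shows that $\sum_s\mathcal C_s[\varphi(s)-\sigma\sigma'\varphi(Z')]=O(1)$. Together with (12), the two identities show that the laws of $Z^x$ and $Z$ differ by $O(x)$ in total variation.

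*Comparison of the rules.* Put $\tilde Z=j$ when $t_j\le\zeta<t_{j+1}$. Let $\tilde\beta_j$ be the infimum of $\tau/R$ on this step, and put $d=\eta^{1/4}$. Let $G$ be the event that $|Y_0|$ and the $1/3$-Hölder norm of $Y$ in the clock $v$ are at most $\ell$. Its complement is negligible. On $G$,
$$\tilde Z=j\ \Rightarrow\ |Y_j|\ge\tilde\beta_j-d,\qquad \tilde Z>j\ \Rightarrow\ |Y_j|,|Y_{j+1}|\le\tilde\beta_j+d.$$

By averaging, choose $x\in[0,\sqrt d]$ so that the indices with $|\beta_j+x-\tilde\beta_j|\le d$ have total $p$-mass $O(\sqrt d)$. Discard the event that $Z^x$ or $\tilde Z$ is such an index. Put $J=\{j:\beta_j+x<\tilde\beta_j\}$. Then $\tilde Z\in J$ implies $Z^x\le\tilde Z$, and $Z^x\notin J$ implies $\tilde Z\le Z^x$. Hence
$$1_{Z^x<n\le\tilde Z}\le1_{Z^x\in J,\,Z^x<n}-1_{\tilde Z\in J,\,\tilde Z<n}.$$
The right side has mean $O(\sqrt d)$. Since $Z\le Z^x$, and $Z$ and $\tilde Z$ have the same law, the symmetric differences in the lemma have probability $O(\eta^{1/8})$.

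*The energies.* Let $m_j$ be the essential supremum of $|Y_j|$ on $G\cap\{\tilde Z\ge j\}$. Then $m_{j+k}\le m_j+(k\eta)^{1/3}\ell$. Cut time into blocks of duration $u=\eta^{1/16}$. By telescoping, the oscillations of $m$ on these blocks sum to $O(u^{-2/3}\ell)$. So they are at most $u^{1/6}$, except on blocks of total duration $O(u^{1/6}\ell)$.

On $G\cap\{\tilde Z=j\}$ we have $m_{j+1}-2d\le|Y_j|\le m_j$. Also $|Z-\tilde Z|\eta\le u$ outside an event of probability $O(u)$. Therefore $Y_Z^2-m_Z^2$ and $Y_\zeta^2-m_{\tilde Z}^2$, on the range of indices considered, are polynomially small in $L^1$. Thus both $\varepsilon_j$ and $E[Y_\zeta^2;\tilde Z=j]=\rho(t_j)\eta+O(\eta^2)$ are polynomially close to $p_jm_j^2$, in the sum over $j$. $\square$

### 3.3. Stability and uniqueness

**Lemma 3.6.** *Let $Y^\lambda=Y+\lambda D$, $0\le\lambda\le1$, be regular sequences with $\|D_n\|\le\ell^{-1/2}$. Let $\varepsilon_j^\lambda\ge\eta^2$ be affine in $\lambda$, with $\sum_j(\varepsilon_j^\lambda-C\eta)_+\le\eta^{c_0}$. Suppose that for $j<n$ the equations*
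$$E[(Y_j^\lambda)^2;Z^\lambda=j]=\varepsilon_j^\lambda$$
*define barriers that are at least $\beta_*$. Let $\Theta=1$, or $\Theta=fY_n^1$ with $f\in W$ and $\|f\|=1$. There is a constant $C_1$ such that, for every $\Lambda\ge4C_1$,*
$$\Big|\frac d{d\lambda}E[\Theta;Z^\lambda\ge n]\Big|\lesssim\Big(\frac1\Lambda+\ell^{-1/10}\Big)X+\sqrt\ell\sum_{j<n}e^{C_1\ell(n-j)\eta}|\dot\varepsilon_j|,$$
*where $X=\max_{j<n}e^{\Lambda\ell(n-j)\eta}\|D_j\|$.*

*Proof.* The barriers are smooth in $\lambda$ by the implicit function theorem. We fix $\lambda$ and omit it. Take $f_1=f$ and $f_2=Y_n^1$ in $\Xi$.

*Step 1: a dual variable.* Put $F=\varphi_ZY_Z^2$ if $Z<n$, and $F=\Theta$ otherwise. Under $\mathcal C_s$ we evaluate $F$ with $Z'$ in place of $Z$. Put $u_s=\varphi_s\beta_s^2$, and choose the numbers $\varphi_s$ backwards in $s$ so that
$$\mathcal C_s[F-u_s]=0. \tag{13}$$
This choice removes $\dot\beta$ from (10). What remains is
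$$\frac d{d\lambda}E[\Theta;Z\ge n]=-\sum_j\varphi_j\dot\varepsilon_j+2E[\varphi_ZY_ZD_Z;Z<n]-\sum_s\mathcal C_s[\sigma D_s(F-u_s)]. \tag{14}$$

*Step 2: the size of $\varphi$.* We first show that $\mathcal C_s[1]\ge\eta^C$. We have $P(Z=s)\ge\eta^3$. By Lemma 3.3(i) and Cameron–Martin,
$$P(Z=s\mid e)^2\le\exp(Ce^2)\,P(Z=s\mid e=0).$$
Truncating $e$ at $C\sqrt\ell$ gives $P(Z=s\mid e=0)\ge\eta^C$. Given $e=0$, the density of $Y_s$ on $\{Z\ge s\}$ is even and log-concave, so it decreases on $(0,\infty)$. The claim follows.

Take a smooth $\psi\ge c$ with $\psi(y)=y^2$ for $|y|\ge\beta_*$. Outside a negligible event, each step of $Y$ has conditional mean $O(\eta\ell)$ and conditional variance $O(\eta)$. So $\psi(Y_j)e^{-C_1\ell j\eta}$ decreases in conditional mean by at least the factor $e^{-\eta}$ per step, up to negligible errors. Also $|\Theta|\lesssim\sqrt\ell\,\psi(Y_n)$ outside a negligible event. Optional stopping at $Z'\wedge n$ and backward induction in (13) give
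$$|\varphi_s|\lesssim\sqrt\ell\,e^{C_1\ell(n-s)\eta}. \tag{15}$$

This bounds the first term of (14). For the second, use $E[|Y_sD_s|;Z=s]\lesssim\sqrt\ell\,\varepsilon_s\|D_s\|$. Summing a geometric series gives $O((\Lambda^{-1}+\ell\eta^{c_0})X)$.

*Step 3: an energy estimate.* Let $I$ be the interval of duration $w\ge1/\ell$ that ends at $n-1$, and put $\bar\varphi=\sqrt\ell\,e^{C_1\ell w}$. Since $P(Z\in I^+)\lesssim w$, estimate (11) gives
$$\sum_{s\in I}\mathcal C_s[\Xi;Z'\ge n]\lesssim w^{0.49},\qquad \sum_{s\in I}\mathcal C_s[\Xi\,\eta(Z'\wedge n-s)]\lesssim w^{1.49}. \tag{16}$$

Shift $Y$ along a ramp $y$ that rises from $0$ to $1$ during the time $\sqrt w$ before $I$ and then stays at $1$. Thus $\|y\|_*\lesssim w^{-1/4}$. Apply (10) and Cameron–Martin to $\operatorname{sign}(Y_Z)F^21_{Z\in I}$. We obtain
$$\sum_sy_s\,\mathcal C_s[\sigma\sigma'F^2;Z'\in I]-\sum_{s\in I}\mathcal C_s[u_s^2]=O(\bar\varphi^2w^{0.74}).$$
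By (12), the terms with $\sigma'\ne\sigma$ total $O(\bar\varphi^2w)$. The remaining terms with $s\notin I$ are nonnegative. Using (13), and (16) for the event $Z'\ge n$, we conclude that
$$\sum_{s\in I}\mathcal C_s[(F-u_s)^2]=\sum_{s\in I}\mathcal C_s[F^2-u_s^2]\lesssim\bar\varphi^2w^{0.74}. \tag{17}$$

*Step 4: dependence on the past.* By symmetry and (13), the $s$-th term of the last sum in (14) equals $\mathcal C_s[1]\operatorname{Cov}(D_s,F)$. The covariance is taken under the normalized contact measure with $\sigma=1$.

Let $\omega$ list the coordinates known at step $s$. Let $\Phi,\Gamma,U,V$ be the conditional means, given $\omega$, of
$$F-u_s,\qquad (F-u_s)^2,\qquad \Xi1_{Z'\ge n},\qquad \eta(Z'\wedge n-s).$$
Take two pasts $\omega,\omega'$ at distance at most $\Delta$, both with $Y_s=\beta_s$. They produce the same future path if the future $g_j$ are shifted by a deterministic vector. This vector has length $O(\Delta)$ by Lemma 3.3(i), and entries $O(\Delta\sqrt{\eta\ell})$ by (9). So the relative entropy between the two future paths, stopped at $Z'\wedge n$, is $O(\Delta^2\ell V(\omega))$.

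For a fixed future path, $F$ depends on the past only through $\Theta$. For any two laws and any variable $\chi$, the Hellinger bound gives
$$|E'\chi-E\chi|^2\le2(E\chi^2+E'\chi^2)\,\mathrm{KL}.$$
Hence
$$|\Phi(\omega')-\Phi(\omega)|\lesssim\Delta(1+\Delta)^2\Big(\sqrt{(\Gamma(\omega)+\Gamma(\omega')+U(\omega))\,\ell V(\omega)}+U(\omega)\Big). \tag{18}$$

Given $e$, the other coordinates of $\omega$ form a standard Gaussian conditioned on a convex subset of a hyperplane. Two such measures, on the same set and with centers $m,m'$, can be coupled within distance $|m-m'|$ (see [18]). To see this, drive the two reflected Ornstein–Uhlenbeck processes by the same noise. We use this coupling twice.

- Given $e$, tilt the measure by $\exp(xD_s)$. Then $\Delta\le x\|D_s\|$. Dividing (18) by $x$ and letting $x\to0$ bounds the conditional covariance.
- Changing $e$ to $e'$ translates the convex set by $O(|e-e'|)$, by Lemma 3.3(i). So $\Delta\lesssim|e-e'|$, and the conditional mean of $D_s$ changes by $O(\Delta\|D_s\|)$. Apply (18) with independent $e,e'$, labeled so that $|e'|\le|e|$. This bounds the covariance of the conditional means.

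Powers of $|e|$ are absorbed into $\Xi$. Cauchy–Schwarz now gives
$$|\mathcal C_s[\sigma D_s(F-u_s)]|\lesssim\|D_s\|\Big(\sqrt{\ell\,\mathcal C_s[(F-u_s)^2+\Xi1_{Z'\ge n}]\,\mathcal C_s[\Xi\,\eta(Z'\wedge n-s)]}+\mathcal C_s[\Xi;Z'\ge n]\Big).$$
By (16) and (17), the bracket summed over $s\in I$ is $O(\ell w^{1.115}e^{C_1\ell w})$.

Finally, group the indices $s$ by their lag $(n-s)\eta$, using $w=2^k/\ell$. In group $k\ge1$ we have $\|D_s\|\le Xe^{-\Lambda2^{k-1}}$. The sum over $k\ge0$ is $O(\ell^{-0.115}X)$. $\square$

**Theorem 3.7.** *Under the standing assumptions on $\gamma$ and $\pi$, any two solutions agree on their common interval. That is, they give the same law to $(e,r,\zeta)$ there, and their boundaries agree almost everywhere.*

*Proof.* By (5) and Lemma 3.1, we may realize both solutions with the same $(e,Y_0,B)$. Parametrize both by $v$, on a compact common range, and mark the second with primes. Suppose that $Y=Y'$ and $t=t'$ up to $v_0$, which is true for $v_0=0$. Put
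$$j_0=\lfloor v_0/\eta\rfloor,\qquad x_j=\|Y_j-Y_j'\|+|t_j-t_j'|.$$

Take the energies $\varepsilon_j,\varepsilon_j'$ of Lemma 3.5. They coincide for $j<j_0$. In general they differ by $O(\eta x_j)$, plus errors whose sum is at most $2\eta^{c_0}$. Interpolate the sequences and the energies linearly. By (7),
$$Q_{t_n}(Y_n-Y_n')=\Pi\big(Y_n'(1_{\zeta'>t_n'}-1_{\zeta>t_n})\big).$$
So $x_n$ is controlled by the test variables $\Theta$ of Lemma 3.6, up to an error $O(\eta^{c_0/2})$ from Lemma 3.5. For a large constant $\Lambda$ and small $\eta$, we get
$$x_n\le\tfrac12\max_{j<n}e^{\Lambda\ell(n-j)\eta}x_j+C\eta^{c_0/2}e^{\Lambda\ell(n-j_0)\eta}.$$
By induction, $x_n\le2C\eta^{c_0/2}e^{\Lambda\ell(n-j_0)\eta}$. This is $O(\eta^{c_0/4})$ as long as $(n-j_0)\eta\le c_0/(4\Lambda)$.

The hypotheses of Lemma 3.6 are maintained in the same induction. First, $\|D_n\|\le x_{n-1}+O(\sqrt\eta)$. Second, the case $\Theta=1$ gives $P(Z^\lambda\ge n)\ge\gamma/2$ for every $\lambda$. By Lemma 3.3(iii), the energy of the survivors above $\beta_*$ is then at least $\beta_*^2\gamma/4>\varepsilon_n^\lambda$. So the next barrier exists and exceeds $\beta_*$.

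Letting $\eta\to0$ extends the agreement by the fixed amount $c_0/(4\Lambda)$, and we iterate. Then $R=1/E[Y_tQ_tY_t]$ agrees too. Lemma 3.5 approximates $\zeta$ and $\zeta'$ by the same discrete rule, so $\zeta=\zeta'$. The boundaries agree almost everywhere because $\tau(\zeta)=|r(\zeta)|$. $\square$

### 3.4. The limit of the algorithm

Let $\zeta_i$ be the deletion time of row $i$. We say that the algorithm *converges on $[0,s]$* to a solution if the empirical law of
$$\big(e_i,\ \zeta_i\wedge s,\ r_i(\cdot\wedge\zeta_i\wedge s)\big)$$
converges in probability to the corresponding law for the solution.

Let $\mu_s^M$ put mass $1/M$ on the pair (noise, path on $[0,s]$) of each row alive at time $s$. These measures are tight by Lemma 2.2(iv). For a limit $\mu_s$, define
$$\tau^s(u)=\sup\{|x(u)|:x\in\operatorname{supp}\mu_s\},\qquad O_s=\{x:|x|<\tau^s\text{ on }[0,s]\}.$$
The function $\tau^s$ is lower semicontinuous and $O_s$ is open. A row whose limiting path lies in $O_s$ survives to time $s$, because at each step some other row has a larger residual.

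**Lemma 3.8.** *Let $s_0<1-\gamma$. Suppose that $s_0=0$, or that there is a solution on $[0,s_0)$ with $R(s_0-)>0$ to which the algorithm converges on every $[0,s]$ with $s<s_0$. Then, for some $t>s_0$, the empirical laws up to time $t$ are tight, and every subsequential limit is almost surely given by a solution on $[0,t)$.*

*Proof.* By Lemmas 3.1 and 3.3, $r$ extends continuously to $s_0$, and $\xi$ has positive variance. By Lemma 2.2(iv), $\mu^M_{s_0}$ converges to the law of $(e,r)$ on $\{\zeta\ge s_0\}$. This measure charges $\{e=0\}$, because $\tau^2\ge R$ and small balls have positive Gaussian measure. It charges $\{e\ne0\}$ because $R>0$.

*Step 1: partners.* By (F1), the support of $\mu_{s_0}$ contains a path with $e=0$ and a path with $e\ne0$, both in $O_{s_0}$. By compactness, there are finitely many further paths in the support such that, at every time, one of them exceeds both by a fixed margin. Small neighborhoods of all these paths have positive mass.

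Choose $t-s_0$ small. By Lemma 2.2(iv), most rows in each neighborhood survive to time $t$ and move little on $[s_0,t]$. So positive fractions of clean rows and of outliers have bounded paths that stay a fixed margin below other survivors throughout $[0,t]$. We call these rows *partners*. We also arrange that $R$ stays positive up to $t$, by Lemma 2.2(iii).

This argument applies to either run whenever $\mu^M_{s_0}$ lies in a fixed open neighborhood of its limit. All statements about the protected run are made on that event.

*Step 2: the rotation and tightness.* In the protected run, apply to $(a_1,a_2,a_3)$ a rotation of $\mathbb R^3$ that fixes $(e_1,e_2,e_3)$. This preserves the law of $A$, and it preserves both $\sum a_ia_i^\top$ and $\sum e_ia_i$ over the three rows. Hence, as long as rows 2 and 3 stay below $\tau_k$ before and after the rotation, no fit and no deletion changes. The three residual paths are simply rotated.

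Let row 2 be an outlier partner and row 3 a clean partner. Given the path of row 1, this has probability bounded below, by exchangeability. Restrict $|e_1|$ to a bounded range. Rotate the plane spanned by $(e_2,-e_1,0)$ and $(0,0,1)$ through the angle $c/L$, where $L\ge1$.

The partners survive until $|r_1|$ first exceeds $3L$. Suppose that $r_1$, stopped when it first exceeds $L$ in absolute value, has $\operatorname{osc}_w>\epsilon L$. Then the rotated row 3 has $\operatorname{osc}_w\gtrsim\epsilon$ by the time the rotated $|r_1|$ first exceeds $2L$, and it is alive at that time. That time is symmetric in rows $2,\dots,M$. By Lemma 2.2(iv), the limiting probability of this event tends to $0$ with $w$, uniformly in $L$.

A path can spend time $w$ on only $O(1/w)$ of its passages from $2^{j-1}$ to $2^j$. Averaging the last estimate over many levels $L=2^j$ shows that $\sup|r_1|$ is tight. The estimate then shows that the whole path is tight. The two runs agree until row 1 is deleted in the ordinary run. So the stopped paths of the ordinary run are tight as well.

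*Step 3: the protected path is Gaussian.* Pass to a subsequence along which everything converges in law. Let $\mathcal U$ be a countable dense subset of $[s_0,t]$ that contains both ends. For $s\in\mathcal U$, let $\mathcal D_s=(\mu_u)_{u\in\mathcal U,u\le s}$. Let $\nu_s$ be the conditional law, given $\mathcal D_s$, of the noise and the path on $[0,s]$ of the protected row.

The rotation does not change $\mathcal D_s$. By exchangeability, rows 2 and 3 are conditionally independent samples from $\mu_s$, independent of row 1. Thus $\nu_s\otimes\mu_s\otimes\mu_s$ is invariant under the rotation, on the set where both partners lie in $O_s$ before and after it.

Now take $k$ independent copies of $\nu_s$, one outlier partner and one clean partner. Let $\mathbf e\in\mathbb R^{k+2}$ be the vector of their noises. Each copy supplies a rotation as in Step 2. It mixes the clean partner's coordinate with a vector in $\mathbf e^\perp$, and these $k$ vectors together with that coordinate span $\mathbf e^\perp$. So these rotations generate the Lie algebra of $SO(\mathbf e^\perp)$.

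Consider uniformly continuous test functions of bounded support whose partners lie at positive distance from the complement of $O_s$. By the product formulas for sums and commutators, every small rotation in $SO(\mathbf e^\perp)$ preserves their integrals. In particular this holds for rotations that leave the partners untouched. Therefore $\nu_s^{\otimes k}$ is invariant under all rotations that fix its vector of noises.

Take $k=2$ and noises $(0,0)$. Maxwell's theorem shows that $\nu_s(\cdot\mid e=0)$ is a centered Gaussian law whenever $\nu_s(e=0)>0$. In that case take $k=3$ and noises $(e,e',0)$. For a linear functional of the path, let $\chi_e$ be its characteristic function given $e$, divided by the one given $0$. Invariance says that $\chi_e(u)\chi_{e'}(u')$ depends only on $eu+e'u'$. Hence $\chi_e(u)=\exp(i\kappa eu)$ for a real $\kappa$. So, given $e$, the path is Gaussian with mean $\kappa^s(\cdot)e$, and its covariance does not depend on $e$.

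*Step 4: return to the ordinary run.* The runs coincide up to time $s$ if row 1 survives. Therefore the ordinary law of $\mathcal D_s$ is absolutely continuous with respect to the protected law. Moreover, $\mu_s$ is proportional to the part of $\nu_s$ on which row 1 would survive. That part lies between $\nu_s|_{O_s}$ and the restriction of $\nu_s$ to $\{|x|\le\tau^s\}$. In particular, for almost all ordinary data, $\nu_s$ charges both $e=0$ and $e\ne0$.

For $s<s'$, the measure $\nu_s$ is the conditional average of the restrictions of $\nu_{s'}$. A centered Gaussian is a mixture of centered Gaussians only in the trivial way, by fourth moments. So the covariances agree on $[0,s]$. A Gaussian cannot dominate a nonzero mixture of its proper translates, by Laplace transforms. So the means agree too. We obtain one process $r=\kappa e+\xi$, with conditional laws $\mathcal N_e$.

The variance of $\xi(u)$ is positive. Otherwise the surviving residuals at time $u$ would be proportional to $e$ in the limit, contradicting Lemma 2.2(i) and (iii). Now (F1) gives
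$$\mu_s(de,dx)=w_s(e)\,\pi(de)\,\mathcal N_e(dx)\,1_{O_s}(x)$$
for some weights $w_s$. By (F2), the process agrees with the given one on $[0,s_0]$, and $w_{s_0}=1$.

*Step 5: the weights equal one.* Fix $s_1\in\mathcal U$ and $e$ with $\mathcal N_e(O_{s_1})>0$. For small $\epsilon$, the sets
$$E_s=\{x:|x(u)|\le\tau^{s_1}(u')-\epsilon\text{ whenever }u\le s,\ u'\le s_1,\ |u-u'|\le\epsilon\}$$
have $\mathcal N_e$-measure at least some $p>0$. In particular $w_s(e)\le1/p$.

Partition $[s_0,s_1]$ by points of $\mathcal U$, with mesh less than $\epsilon$. For consecutive points $s<s'$,
$$p\,|w_s(e)-w_{s'}(e)|\le\big(\mu_s(E_s\mid e)-\mu_{s'}(E_s\mid e)\big)+p^{-1}\mathcal N_e(E_s\setminus O_{s'}),$$
where $\mu_s(\cdot\mid e)$ is the density with respect to $\pi$. Both terms count paths that first reach $\tau^{s_1}$ during $(s,s']$, after moving by at least $\epsilon$ in that interval. Each path is counted in at most one interval. By continuity of the paths, the sum over the partition tends to zero with the mesh. Hence $w_{s_1}(e)=1$.

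*Step 6: the equations.* We can now define $\zeta$ on the Gaussian space by $\{\zeta>s\}=O_s$, using the given solution before $s_0$. The stopped process has the limiting empirical law.

Put $\tau(u)=\sup_{s>u}\tau^s(u)$, which is lower semicontinuous. Before $\zeta$ we have $|r|\le\tau$, with strict inequality by (F1). A deleted row has a residual at least as large as that of every survivor, so $|r(\zeta)|\ge\tau(\zeta)$. Thus $\zeta$ is the hitting time in Definition 2.1.

Equation (2) counts the deletions. Equation (3) is the limit of
$$\sum_{i\in S_{k'}}(e_i-r_i^k)\,r_i^{k'}=0,$$
using Lemma 2.2(iii). The empirical law of $(k/M,\tau_k)$ is that of $(\zeta_i,|r_i(\zeta_i)|)$, so it converges to the law of $(\zeta,\tau(\zeta))$. Lemma 2.2(ii) and (iii) then give (4). $\square$

**Theorem 3.9.** *Let $A$ have independent standard Gaussian entries, with $N/M\to\gamma\in(0,1)$. Let the noise be independent of $A$ and i.i.d. from a symmetric subgaussian law $\pi$ with $0<\pi(\{0\})<1$. Then equations (2)–(4) have a unique maximal solution, on an interval $[0,T)$ with $0<T\le1-\gamma$. For every $x^*$, the following hold.*

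1. *Algorithm 1 converges to this solution on $[0,t]$ for each $t<T$, and $R_{\lfloor tM\rfloor}/M\to R(t)$ in probability.*
2. *The number of iterations satisfies $K/M\to T$ in probability.*
3. *If $T<1-\gamma$, then $P(x^K=x^*)\to1$.*
4. *If $T=1-\gamma$ and $\lim_{t\uparrow T}P(e\ne0,\ \zeta>t)>0$, then $P(x^K=x^*)\to0$.*

*Proof.* Let $T$ be the supremum of the times up to which a solution exists and the algorithm converges to it. By Theorem 3.7, all limits in Lemma 3.8 are equal and deterministic. That lemma therefore shows that $T>0$, and that either $T=1-\gamma$ or $R(T-)=0$. In both cases the solution cannot be extended. This proves the first assertion and part 1.

Since $R(t)>0$, we have $K\ge tM$ with high probability for each $t<T$. Also $K\le M-N$ almost surely. So part 2 holds when $T=1-\gamma$.

Suppose that $T<1-\gamma$, and apply Lemma 2.2 with $T'\in(T,1-\gamma)$. Take $k=\lfloor tM\rfloor$ with $t$ close to $T$. Then $|e_{S_k}|^2\le R_k/c$ is an arbitrarily small multiple of $M$. Hence so is the number $s$ of surviving outliers.

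From step $k$ on, the algorithm is OMP applied to $Pe_{S_k}$, with the columns of the residual projector $P$ of $S_k$ as dictionary. As in (6), $c\preceq P_{II}\preceq1$ for all $I$ of size at most $(T'-T)M$. By (F3), the algorithm stops within $Cs$ further steps, which proves part 2. At that point Lemma 2.2(i) gives $e_{S_K}=0$. So $x^K=x^*$, which is part 3.

For part 4, at most $(T-t)M+o(M)$ rows are deleted after time $t$. If $t$ is close to $T$, an outlier therefore remains in $S_K$. The final fit interpolates it, so $x^K\ne x^*$. $\square$

**Remark 3.10.** Both outcomes occur for every $\gamma$. If the outlier fraction $1-\pi(\{0\})$ is below a constant depending only on $\gamma$, then (F3) at time zero gives $T<1-\gamma$. If the fraction exceeds $1-\gamma$, part 4 applies. In the case of part 3, the method discards $(T-1+\pi(\{0\}))M+o(M)$ clean observations.

**Remark 3.11.** Let the rows of $\Phi$ be an orthonormal basis of the orthogonal complement of the range of $A$. Algorithm 1 is OMP applied to $\Phi e$ with dictionary $\Phi$, without rescaling the columns. So Theorem 3.9 also gives the limit of OMP for Haar-distributed partial orthogonal matrices in the proportional regime.

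## 4. Conclusion

For Gaussian designs of proportional size and i.i.d. subgaussian sparse noise, the greedy method has a deterministic limit. The limit is the unique solution of (2)–(4), and it determines the residual paths and the number of iterations. It also decides exact recovery, except when $T=1-\gamma$ and the mass of surviving outliers tends to zero.

We have not obtained a closed form for $T$, or proved that it is monotone in the outlier fraction. We report no numerical solution of the equations, so the comparison with LAD at a given $\gamma$ remains to be computed from them. The proof uses rotation invariance, and the Bernoulli designs tested in [1] remain open.
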